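# A complete list of homogeneous multistar and partial multistar facets for unit demand vehicle routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Eglese and Lysgaard showed that their *polygon procedure* generates all of the homogeneous multistar and partial multistar inequalities then known for the Capacitated Vehicle Routing Problem. They left open the question of when such inequalities induce facets, even for unit demands.

We treat unit demands, with vehicle capacity $Q\ge3$, an unlimited fleet and single-customer routes allowed. First, we determine all *valid* homogeneous multistar and partial multistar inequalities. The polygon procedure implies every one of them when $Q$ is odd. For each even $Q$ it misses infinitely many facets, and two further bounds make it complete. Second, we give necessary and sufficient conditions for these inequalities to induce facets. Apart from capacity and degree inequalities, the facets form five explicit families. Four of them contain partial multistars with arbitrarily many connectors.

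**Key words.** vehicle routing – multistar inequalities – facets

## 1. Introduction

In the *Capacitated Vehicle Routing Problem with Unit Demands* (CVRPUD), we are given a complete graph on a depot $0$ and customers $1,\dots,n$. The customers must be partitioned into routes through the depot, each containing at most $Q$ customers. Throughout, $Q\ge3$, the number of routes is unrestricted, and a route may serve just one customer.

Let $x_e$ count the traversals of edge $e$, and write $x(F)=\sum_{e\in F}x_e$. For disjoint customer sets $W$ and $W'$, let $E(W)$ be the set of edges inside $W$ and $E(W:W')$ the set of edges between $W$ and $W'$. Let $\bar W$ be the set of customers outside $W$.

Every customer has degree two, so the depot variables can be eliminated. A solution then becomes a *packing*: a graph on the customers whose components are paths with at most $Q$ vertices. Single vertices count as paths. The convex hull $\mathcal P$ of the packings is affinely equivalent to the usual two-index polytope. It is full-dimensional, since it contains the origin and the unit vectors. It satisfies the *degree* and *capacity* inequalities

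$$\sum_{j\ne 0,i}x_{ij}\le2,\qquad x(E(W))\le |W|-\lceil |W|/Q\rceil .$$

Fix a customer set $N$ (the *nucleus*), a non-empty set $C\subseteq N$ of *connectors* and a non-empty set $S\subseteq\bar N$ of *satellites*. We study the *homogeneous* inequalities

$$\lambda x(E(N))+x(E(C:S))\le\mu. \tag{1}$$

These are called *multistar* inequalities if $C=N$ and *partial multistar* inequalities otherwise. If $|N|=1$, we take $\lambda=0$.

The main result of Letchford, Eglese & Lysgaard [7, Theorems 1–5] is that a single procedure generates or dominates all previously known inequalities of this form. For the CVRPUD, our goal is to replace "known" by "valid", and then to decide which of the valid inequalities induce facets. Finding such facet conditions is described in [7] as an apparently "extremely difficult task".

Section 2 reviews earlier work. Section 3 determines the valid inequalities (1). Section 4 lists those that induce facets, leaving aside degree and capacity inequalities. Section 5 contains some closing remarks.

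## 2. Previous work

We use the notation

$$M=N\setminus C,\quad R=\bar N\setminus S,\quad \nu=|N|,\quad c=|C|,\quad m=|M|,\quad s=|S|,$$

and write $\alpha=x(E(C:S))$ and $\beta=x(E(N))$. The edges in $E(C:S)$ are called *cross edges*.

### 2.1. The inequalities of Araque, Hall and Magnanti

Araque, Hall & Magnanti [2] introduced the *large*, *intermediate* and *small* multistar inequalities, and gave conditions for them to induce facets. They also found four kinds of partial multistar inequalities. In the account given in [7, (12)–(15)], which we follow, these have one, two or three connectors. The method of proving facet results by exchange arguments on the monotone polytope $\mathcal P$ also comes from [2].

### 2.2. The polygon procedure

The idea of [7] is to approximate the projection of $\mathcal P$ onto the $(\alpha,\beta)$-plane. For unit demands, Lemmas 1 and 2 of that paper give $\alpha\le U$, where

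$$U=\min\{2c,\ 2s,\ c+s-\lceil K/Q\rceil\},\qquad K=\begin{cases}c+s&(Q\text{ odd}),\\ 2\max\{c,s\}&(Q\text{ even}).\end{cases}$$

For each integer $0\le\alpha\le U$, Lemmas 3–5 of [7] give

$$\beta\le\nu-\lceil\alpha/2\rceil, \tag{2}$$

$$\beta\le\nu-\lceil(\nu+\alpha)/Q\rceil\qquad(\alpha\le s), \tag{3}$$

$$\beta\le\nu+s-\alpha-\lceil(\nu+s)/Q\rceil\qquad(\alpha>s), \tag{4}$$

$$\beta\le\nu+c-\alpha-\lceil(m+4c-2\alpha)/Q\rceil\qquad(s>c,\ \alpha\ge c). \tag{5}$$

The *polygon procedure* returns the convex hull of the non-negative integer points satisfying these bounds. One new facet is exhibited in [7], namely $\beta+\alpha\le5$ for $Q=4$, $\nu=c=3$ and $s=5$.

### 2.3. Other work

Multistar inequalities for general demands appear in [1, 4, 5], and the inequalities of [7] are used in the branch-and-cut algorithm of [10]. Later papers study the multistar inequalities implied by flow and set partitioning formulations [8, 9], and versions for heterogeneous fleets [11]. Facets for unit demand routing with lower and upper route sizes are studied in [3]. Relaxations solvable in pseudo-polynomial time are studied in [6]. We know of no earlier exact description of the projection, and no earlier classification of the facets (1).

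## 3. Generating all homogeneous inequalities

Let $H=E(N)\cup E(C:S)$. The *trace* of a packing is the graph on $N\cup S$ formed by its edges in $H$. A *segment* is a maximal subpath of the trace inside $N$. The numbers of segments and of paths in the trace are

$$t=\nu-\beta\qquad\text{and}\qquad p=s+t-\alpha .$$

From now on, a *point* is an integer pair $(t,\alpha)$ with $t\le\nu$ and $\alpha\ge0$. It is *attainable* if it arises from a packing. We associate with it the quantities

$$\sigma=Qt-\nu-\alpha,\qquad \sigma'=\sigma-(Q-3)(\alpha-c).$$

Paths are described by words, such as $\mathsf{SCCS}$, that list the sets containing their vertices. A path is *closed* if it has the form $\mathsf S,\mathsf{SCS},\mathsf{SCSCS},\dots$, and *open* otherwise. For a path $P$, let $|P|$ be its number of vertices. A subscript $P$ restricts any of the counts above to $P$. Put $w_P=c_P-s_P+1$.

**Lemma 1.** *The following hold for every trace.*

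1. *Each path has $w_P\ge0$, with equality if and only if it is closed.*
2. *Summing over the paths that meet $N$, we have*
$$\sigma=\sum_P\big[(Q-|P|)+(Q-1)(t_P-1)\big]. \tag{6}$$
*Thus $\sigma\ge0$. If $\sigma\le Q-2$, then no path has two segments and no satellite meets two cross edges.*
3. *We have $\sigma'\ge0$. If some connector has degree less than two, then $\sigma'\ge Q-3$.*

*Proof.* All neighbours of satellites are connectors. Hence there is a connector between any two consecutive satellites of $P$, and $c_P\ge s_P-1$. Equality means that each such gap is a single connector and that nothing lies beyond the outermost satellites. This proves part 1.

Contracting the segments shows that $\alpha_P=s_P+t_P-1$, which gives (6) and part 2.

Since $\alpha_P-c_P=t_P-w_P$, we also obtain

$$\sigma'=\sum_P\big[(Q-|P|)+2(t_P-1)+(Q-3)(w_P-1)\big].$$

A closed path has $|P|=2t_P+1$ and contributes zero. An open path contributes a non-negative amount. Suppose that $P$ ends in a connector, so that it is open. If $w_P\ge2$, it contributes at least $Q-3$. If $w_P=1$, appending a new satellite would make it closed, by the argument for part 1. Then $|P|=2t_P$, and the contribution is $Q-2$. ∎

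**Lemma 2.** *Every attainable point satisfies*

$$\text{(A) }\alpha\le U,\qquad\text{(B) }\alpha\le2t,\qquad\text{(C) }\sigma\ge0,\qquad\text{(D) }\sigma'\ge0,\qquad\text{(E) }Qp\ge\nu+s.$$

*If $Q$ is even, it also satisfies*

$$\text{(F) }Qp\ge m+2s,\qquad\text{(G) }Qp\ge2t.$$

*Proof.* Condition (A) is from [7]. Conditions (B) and (E) are immediate, and (C) and (D) are in Lemma 1. Define the *weight* of a path to be

$$m_P+2s_P=|P|+1-w_P. \tag{7}$$

An open path has weight at most $Q$. If $Q$ is even, so does a closed path, since its number of vertices is odd. This gives (F). Finally, $|P|\ge2t_P-1$ implies $t_P\le Q/2$ for even $Q$, which gives (G). ∎

The new bounds (F) and (G) extend the parity argument of [7, Lemma 2]. We regard them as void when $Q$ is odd.

**Lemma 3.** *Every point satisfying (A)–(G) is attainable.*

*Proof.* Put

$$\bar s=\min\{\alpha,c,s\},\qquad\bar t=\min\{t,c\},\qquad\bar p=s+\bar t-\alpha,\qquad g=\alpha-\bar s.$$

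By (A) and (B), we have $\alpha\le2\min\{\bar s,\bar t\}$. Using (E)–(G) if $\bar t=t$, and (A) if $\bar t=c$, we get

$$Q\bar p\ge s+\bar t,\qquad\text{and}\qquad Q\bar p\ge2\max\{s,\bar t\}\ \text{ if $Q$ is even}. \tag{8}$$

Start with the following disjoint paths, called *seeds*:

- $s-\bar s$ copies of $\mathsf S$;
- $\max\{\bar s-\bar t,0\}$ copies of $\mathsf{SCCS}$, or of $\mathsf{SCS}$ if $Q=3$;
- $\max\{\bar t-\bar s,0\}$ copies of $\mathsf C$;
- $2\min\{\bar s,\bar t\}-\alpha$ copies of $\mathsf{CS}$.

There are $\bar p$ seeds. They contain $s-g$ satellites, $\bar t-g$ segments, $\alpha-2g$ cross edges and at most $c-g$ connectors.

We now perform $g$ steps. Each adds one satellite, one segment, two cross edges and at most one connector, and preserves the number of paths. At each step we use the first applicable rule below.

1. If some path has at most $Q-2$ vertices, replace one of its satellites by $\mathsf{SCS}$. If the path is just $\mathsf C$, replace it by $\mathsf{CSC}$. Paths grown from seeds $\mathsf S$ have priority.
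2. If $Q$ is odd and a path with $Q-1$ vertices has two adjacent connectors, insert a satellite between them.
3. If $Q$ is odd and two paths with $Q-1$ vertices alternate between $C$ and $S$, replace them by two alternating paths with $Q$ vertices. One has both ends in $S$ and the other has both ends in $C$.

Suppose that no rule applies after fewer than $g$ steps. Then each path has at least $Q-1$ vertices.

Let $Q$ be even. If $\bar s\ge\bar t$, there are no seeds $\mathsf C$, so every path has $Q/2$ satellites. Hence $s>Q\bar p/2$. If $\bar s<\bar t$, then $\bar s=s$, because $g>0$. All seeds are then $\mathsf C$ or $\mathsf{CS}$, so every path has $Q/2$ segments and $\bar t>Q\bar p/2$. Both conclusions contradict (8).

Let $Q$ be odd. A path with adjacent connectors has an even number of vertices, so there is no such path, by rule 2. Thus every segment is a single vertex. By rule 3, at most one path has $Q-1$ vertices. Therefore $Q\bar p-1\le(s-1)+(\bar t-1)$, again contradicting (8).

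So all $g$ steps can be made. Add $t-\bar t\le m$ vertices of $M$ as single-vertex paths. We now have $p$ paths, $t$ segments and $\alpha$ cross edges, and all satellites are used.

It remains to insert the unused vertices of $N$. An open path has an end in $N$ or an edge in $E(N)$. It can therefore absorb any vertex of $N$, until it is full, without changing $t$ or $\alpha$. Every path not grown from a seed $\mathsf S$ is open or full. If the paths grown from seeds $\mathsf S$ have $L$ vertices in total, it suffices to check that

$$Q(p-s+\bar s)\ge\nu+s-L. \tag{9}$$

- If $\bar s=\alpha$, then $L=s-\alpha$ and (9) is (C).
- If $\bar s=s$, then $L=0$ and (9) is (E).
- If $\bar s=c$ and all steps were applied to these paths, then $L=s-c+2(\alpha-c)$ and (9) is (D).
- Otherwise $\bar s=c$, and the priority in rule 1 gives $L=Q(s-c)$ for odd $Q$ and $L=(Q-1)(s-c)$ for even $Q$. Then (9) is (E) or (F), respectively. ∎

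Lemmas 2 and 3 give our first main result.

**Theorem 1.** *For the CVRPUD with $Q\ge3$, a point is attainable if and only if it satisfies (A)–(G). Hence (1) is valid if and only if it holds at all such points.*

**Theorem 2.** *For the CVRPUD with $Q\ge3$, the polygon procedure returns the convex hull of the points satisfying (A)–(E). It therefore implies all valid inequalities (1) when $Q$ is odd. It does so for even $Q$ once (F) and (G) are added.*

*Proof.* In their stated ranges, (2), (3), (4) and (5) are (B), (C), (E) and (D), respectively. The identity

$$Qp-\nu-s=\sigma+(Q-1)(s-\alpha)$$

shows that (C) implies (E) if $\alpha\le s$, and that (E) implies (C) if $\alpha\ge s$. It also shows that (E) implies (D) if $s\le c\le\alpha$. Finally, (C) implies (D) if $\alpha\le c$. ∎

Both new bounds are needed. For $Q=4$, the values $(\nu,c,s,\alpha,\beta)=(4,3,4,5,1)$ violate only (F), and the values $(8,8,4,8,1)$ violate only (G).

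We record some consequences for use in the next section.

**Lemma 4.**

1. *A point with $\alpha\le\min\{s,2c\}$ that satisfies (B)–(D) is attainable. If $m=0$, then (B) and (C) imply both (D) and $\alpha\le2c$.*
2. *Let $X$ be attainable and $0\le j\le2i$. A point $X+(i,j)$ satisfies (B) and (C). If $j\le i$, it also satisfies (D)–(F).*
3. *Let $X$ be attainable and $0\le i\le j$. A point $X-(i,j)$ satisfies (A) and (E)–(G). If $j\ge2i$ and it satisfies (C), it is attainable.*

*Proof.* For part 1, put $f=s-\alpha\ge0$. Then $c+s-\alpha=c+f$ and $s\le2c+f$, which give (A). Also $p=t+f$, which gives (E) and (G). For $Q\ge4$, conditions (C) and (D) imply $Qt\ge m+2\alpha$, which gives (F).

If $m=0$, then $t\le c$, so (B) gives $\alpha\le2c$. Moreover,

$$\sigma'=2(2t-\alpha)+(Q-4)(c+t-\alpha).$$

This is non-negative for $Q\ge4$, while $\sigma'=\sigma$ for $Q=3$.

Parts 2 and 3 follow because adding $(i,j)$ changes $p$ by $i-j$, $\sigma$ by $Qi-j$, and $\sigma'$ by $Qi-(Q-2)j$. For $Q=3$ we again use $\sigma'=\sigma$. ∎

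## 4. Facet-inducing inequalities

### 4.1. Five families

Suppose that $C=N$. Let $\tau$ be an integer with $a=Q\tau-\nu\ge0$, and suppose that

$$d=\min\{Q,\ 2\tau+2-a,\ s-a\} \tag{10}$$

is at least two. Our first inequality is

$$d\beta+\alpha\le d(\nu-\tau)+a. \tag{11}$$

The three terms in (10) give the formulas of the large, intermediate and small multistar inequalities of [2].

For general $C$, write $\nu+c=Q\theta+r$ with $0\le r<Q$. The next three inequalities are

$$2\beta+\alpha\le2(\nu-\theta)+c-1\qquad(r=1,\text{ and }Q\ge4\text{ or }c=1), \tag{12}$$

$$r\beta+\alpha\le r(\nu-\theta)+c-r\qquad(r\ge3), \tag{13}$$

$$2\beta+\alpha\le2(\nu-\theta)+c-2\qquad(r=3). \tag{14}$$

The four kinds of partial multistar inequalities in [2] are (12) with $c=1$, (14) with $c=2$, (13) with $c=r=3$, and (14) with $c=3$.

Finally, for even $Q$, write $m+2s=Qk+\varepsilon$ with $1\le\varepsilon\le Q$. The last inequality is

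$$\beta+\alpha\le\nu+s-k-1. \tag{15}$$

The facet exhibited in [7] is one instance of (15).

**Lemma 5.** *The inequalities (11)–(15) are valid.*

*Proof.* Inequality (11) reads $\alpha\le a+d(t-\tau)$. If $t\le\tau$ or $d=Q$, it follows from (C). Let $t>\tau$. If $d=2\tau+2-a$, it follows from (B). If $d=s-a$, then (E) gives $p\ge\tau+1$, so $\alpha\le a+d+(t-\tau-1)$, which suffices.

For (12)–(14), put $i=t-\theta$ and $j=i+c-\alpha$. Conditions (C) and (D) become

$$(Q-1)i+j\ge r,\qquad 2i+(Q-2)j\ge r.$$

We must show that $(\lambda-1)i+j\ge\rho$, where $(\lambda,\rho)$ is $(2,1)$, $(r,r)$ or $(2,2)$, respectively. This follows from (C) if $i\le0$, and it is clear if $i,j\ge1$.

Let $j\le0<i$. If $Q\ge4$, then (D) gives $i\ge i+j\ge\lceil r/2\rceil$, which suffices in all three cases. If $Q=3$ and $c=1$, then $\alpha\le2$ forces $(i,j)=(1,0)$, and (12) holds.

Inequality (15) reads $p\ge k+1$, and follows from (F). ∎

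**Theorem 3.** *Consider the CVRPUD with $Q\ge3$, and suppose that (1) is not a degree or capacity inequality. Then (1) is valid and induces a facet if and only if it is of one of the following types.*

- ***Type 1.** Inequality (11), where $a<2\tau$, $d<s$ and $(d,\nu,Q)\ne(4,4,4)$, and where $S=\bar N$ or $s-a<\min\{Q,2\tau+2-a\}$.*
- ***Type 2.** Inequality (12), where $S=\bar N$, $c\le2\theta$ and $s\ge c+2$.*
- ***Type 3.** Inequality (13), where $S=\bar N$, $c\le2\theta+1$ and $s\ge c+1$, and where $c>r$ or $c=r=3$.*
- ***Type 4.** Inequality (14), where $S=\bar N$, $2\le c\le2\theta+1$ and $s\ge c+1$, with $s\ge c+2$ if $Q=4$.*
- ***Type 5.** Inequality (15), where $\varepsilon\le s-c\le k-\lceil m/Q\rceil$, and where $\varepsilon=2$ if $m=0$ and $\varepsilon=1$ if $m\ge1$.*

The proof occupies Subsections 4.2 and 4.3. We first use the theorem to measure how much the original polygon procedure can miss.

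**Theorem 4.** *For every even $Q\ge4$ and integer $\ell\ge1$, there is a CVRPUD instance with $n\le Q(Q+1)\ell$ and a facet-inducing multistar inequality $\beta+\alpha\le\mu$ such that the polygon returned by the procedure of [7] for the same sets contains a point with $\beta+\alpha=\mu+\ell$.*

*Proof.* Take $k=(Q+2)\ell-1$, $s=Qk/2+1$, $\nu=c=s-Q\ell$ and $n=\nu+s$. Then (15) is of type 5, with $\mu=2\nu-2\ell$. Let $\alpha=\mu$ and $\beta=\ell$. Conditions (A) and (B) hold with equality. We have $\sigma\ge\nu-2\ell\ge0$, so (D) follows from Lemma 4(1). Finally, $Qp-\nu-s=Q-2$. Now apply Theorem 2. ∎

### 4.2. Necessity of the conditions

A packing satisfying (1) with equality is called a *root*, and its point is called *tight*. Suppose that (1) induces a facet and is not a degree or capacity inequality. Then $\mu>0$, and every linear equation satisfied by all roots is a multiple of the equality form of (1). In particular:

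- **(N1)** Every customer edge lies in a root. Hence (1) is not *dominated*: no coefficient can be increased without losing validity.
- **(N2)** Every customer has degree less than two in some root. By Lemma 1, some tight point has $\sigma'\ge Q-3$. Also, (1) is not $\alpha\le2t$.
- **(N3)** Two distinct connectors cannot meet equal numbers of cross edges in every root. The same holds for satellites.
- **(N4)** If $\lambda>0$, there are at least two tight points.

If $\lambda<0$, deleting an edge of $E(N)$ from a root would violate (1). So $\lambda\ge0$, by (N1).

**Case 1: $\lambda=0$.** Here $\mu=U$. By (N2), $U\notin\{2c,2s\}$. Moreover $U\ne c+s-\lceil(c+s)/Q\rceil$, since otherwise (1) equals or is dominated by a capacity inequality.

Thus $Q$ is even. By symmetry, we may assume that $s\ge c$ and $U=c+s-\lceil2s/Q\rceil$. If $c=1$, then $U=\min\{2,s\}$, which has just been excluded. If $c\ge2$, then (15) with nucleus $C$ dominates (1). So this case does not occur.

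**Case 2: $0<\lambda<1$.** Take any two tight points $X$ and $Y=X+(i,j)$, where $1\le j\le i-1$. The points $X+(1,1)$ and $Y-(1,0)$ violate (1). They satisfy (A), and they satisfy (B)–(F) by Lemma 4(2). Hence $Q$ is even and both violate (G). It follows that $Qp-2t<2$ at $X$, and that $Qp-2t<Q$ at every tight point.

If $s=1$, then $X$ has $\alpha\le1$ and so $p\ge t\ge1$. This contradicts $Qp-2t<2$.

If $s\ge2$, some root contains an edge of $E(S)$. This edge joins satellite ends of two paths of the trace. Together these paths have at most $Q$ vertices, and therefore at most $Q/2$ segments. Thus $2t\le Q(p-1)$, a contradiction.

**Case 3: $\lambda=1$.** The inequality reads $p\ge p^*$, where $p^*$ is the least attainable value of $p$. We claim that $p^*$ is the maximum of

$$p_1=\lceil(\nu+s)/Q\rceil,\qquad p_2=s-c+\lceil m/Q\rceil,\qquad\text{and, for even $Q$,}\quad p_3=k+1.$$

The bounds $p^*\ge p_1$ and $p^*\ge p_3$ come from (E) and (F). The bound $p^*\ge p_2$ follows from $\alpha+\beta\le2c+x(E(M))$. Equality in it forces all connectors to have degree two.

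If $s\le c$, form a sequence $\mathsf{SC}\cdots\mathsf{SC}$ followed by the rest of $N$, and cut it into $p_1$ paths. If $s>c$, start from $s-c$ single satellites. Lengthen them to closed paths, as far as possible, using the $c$ remaining connector–satellite pairs. If all pairs are used, covering $M$ separately gives $p_2$ paths. Otherwise, arrange the remaining vertices in a sequence as before. Cutting it gives $p_1$ paths in total for odd $Q$, and $p_3$ for even $Q$. This proves the claim.

We have $p^*>p_2$ by (N2). We have $p^*>p_1$ by comparison with the capacity inequality on $N\cup S$. Thus $Q$ is even, the inequality is (15), and $p_1,p_2\le k$. The last two conditions say that $\varepsilon\le s-c\le k-\lceil m/Q\rceil$.

Since $s\ge2$, some root contains an edge of $E(S)$. By (7), the two paths of the trace that it joins have total weight at most $Q+2$. The other $k-1$ paths have weight at most $Q$ each, so $\varepsilon\le2$. If $m=0$, parity gives $\varepsilon=2$. If $m\ge1$, use instead a root containing an edge of $E(M:S)$. One of the two paths is now open, so $\varepsilon=1$. The inequality is of type 5.

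**Case 4: $1<\lambda<2$.** Take any two tight points $X$ and $Y=X+(i,j)$, where $i+1\le j\le2i-1$. The points $X+(1,2)$ and $Y-(1,1)$ violate (1). By Lemma 4, they inherit (B) and (C) from $X$, and (A) and (E)–(G) from $Y$. So both violate (D), giving $\sigma'(X)<Q-4$ and $\sigma'(Y)<2$. Hence $Q\ge5$ and every tight point has $\sigma'<Q-3$, contrary to (N2).

**Case 5: $\lambda\ge2$.** We first show that either (1) is of type 4, or there are tight points

$$X_0=(\tau,a),\qquad X_1=(\tau+1,a+\lambda),\qquad\text{with } a=Q\tau-\nu. \tag{16}$$

Suppose that $\lambda>2$. Take tight points $Y$ and $X=Y-(i,\lambda i)$ with $i\ge1$. Let $\tau+1$ be the first coordinate of $Y$, and put $a=Q\tau-\nu$ and $g=Q-\sigma(Y)$. Thus $Y=(\tau+1,a+g)$.

The point $Y-(1,2)$ violates (1), so it violates (C), by Lemma 4(3). Therefore $g\ge3$. Condition (C) at $X$ gives $a\ge0$ and

$$\lambda i\ge g+Q(i-1)\ge gi.$$

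By Lemma 4(3), the point $(\tau,a)=Y-(1,g)$ is attainable, so $\lambda\le g$. Hence $\lambda=g$, and (16) holds.

Suppose that $\lambda=2$. Let $X=(t,\alpha)$ be the tight point with least $t$. By (N4), Theorem 1 and convexity, $Y=X+(1,2)$ is tight. By (N2), $\alpha<2t$. The point $X+(0,1)=Y-(1,1)$ violates (1), but satisfies (A), (B) and (E)–(G). So either $\sigma(X)=0$, which gives (16), or

$$\sigma(X)>0\quad\text{and}\quad\sigma'(X)\le Q-3.$$

In the second case $Q\ge4$, and $\sigma'$ does not increase with $t$ along the tight points. By (N2), $\sigma'(X)=Q-3$. Thus $\sigma(X)=(Q-3)(\alpha-c+1)$ and $\alpha\ge c$. If $\alpha>c$, then $\sigma(X)\ge Q-2$, so $X-(1,2)$ would be attainable and tight. Hence $\alpha=c$, $r=3$ and $t=\theta+1$, and the inequality is (14).

Here $\alpha<2t$ gives $c\le2\theta+1$. At $Y$, condition (A) gives $c\ge2$, condition (E) gives $s\ge c+1$, and (F) gives $s\ge c+2$ if $Q=4$. Lemma 5 and (N1) give $S=\bar N$. The inequality is of type 4.

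We may now assume (16). Then $\lambda$ is an integer and $\sigma(X_1)=Q-\lambda\le Q-2$. Conditions (B) and (C) at $X_1$, together with Lemma 1(2), give $\lambda\le d$, with $d$ defined by (10). Also $a<2\tau$, since otherwise (1) would be $\alpha\le2t$.

*Subcase 5a: $\lambda=d$.* By Lemma 5, the inequality remains valid with $C$ replaced by $N$. If $s-a\ge\min\{Q,2\tau+2-a\}$, it also remains valid with $S$ replaced by $\bar N$. So (N1) gives the conditions on $C$ and $S$ in type 1.

Suppose that $d=s$. Then $a=0$, and (E) shows that $X_0$ and $X_1$ are the only tight points. At $X_1$, each satellite meets exactly one cross edge, by Lemma 1(2). This contradicts (N3).

Suppose that $d=\nu=Q=4$. Then the only tight points are $(1,0)$ and $(2,4)$. At the second, (6) forces two paths $\mathsf{SCCS}$, again contradicting (N3). So the inequality is of type 1.

*Subcase 5b: $\lambda<d$.* Put $b=a+\lambda$. Then $b<\min\{s,2\tau+2\}$ and $\lambda<Q$. The point $(\tau+1,b+1)$ violates (1), so Lemma 4(1) gives

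$$b=2c\qquad\text{or}\qquad Q-\lambda\le(Q-3)(b+1-c). \tag{17}$$

Whenever we arrive at (12) or (13) below, Lemma 5 and (N1) give $S=\bar N$.

If $Q=3$, then $\lambda=2$ and $b=2c$. By (C), every root has $\alpha\ge2c-2$. A packing containing an edge of $E(C)$ has $\alpha\le2c-3$. Thus $c=1$ by (N1), and the inequality is of type 2.

If $Q\ge4$, then (17) gives $b\ge c$. We use (D) at $X_1$, which reads $Q-\lambda\ge(Q-3)(b-c)$.

- If $b\ge c+2$, then $Q=4$, $\lambda=2$ and $\sigma'=0$ at all tight points. This contradicts (N2).
- If $b=c+1$, then $\lambda\le3$ and $\nu+c=Q\tau+\lambda-1$. For $\lambda=2$ we obtain type 2. For $\lambda=3$ we have $m=Q\tau+2-2c\ge2$. Moving one vertex from $M$ to $C$ then gives an inequality (13) that dominates (1).
- If $b=c$, then (17) gives $\lambda\ge3$. Also $\nu+c=Q\tau+\lambda$, so the inequality is (13), with $a=c-r\ge0$.

In the last case it remains to exclude $c=r\ge4$. For these values, (D) shows that the only tight points are $(\tau,0)$ and $(\tau+1,c)$. At the second, $\sigma<Q-3$. By (6), no path has two segments and none is $\mathsf{SCS}$. So no connector meets two cross edges, and therefore each meets exactly one. This contradicts (N3). The inequality is of type 3, and necessity is proved. ∎

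### 4.3. Sufficiency of the conditions

Take an inequality of one of the five types. It is valid by Lemma 5. Let $\pi x=\pi_0$ hold for all roots. We must show that $\pi$ is a multiple of the left-hand side of (1).

If an edge outside $H$ lies in a root, deleting it leaves a root, so $\pi$ vanishes on that edge. It therefore suffices to show the following:

- every edge outside $H$ lies in a root;
- $\pi$ is constant on $H$, or else $\pi$ is constant on each of $E(N)$ and $E(C:S)$ and there are two tight points.

Permuting vertices within $C$, $M$, $S$ or $R$ preserves roots. Any relation that we derive therefore holds for all relabellings. Unless stated otherwise, the roots below use only edges of $H$. An edge of $E(R)$ can be added to any such root.

**Types 1, 2 and 3.** For types 2 and 3, put $\tau=\theta$ and $a=c-r$. In all three types,

$$a=Q\tau-\nu,\qquad0\le a<2\tau,\qquad a+\lambda\le\min\{s,2\tau+2\}.$$

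In particular $\nu>\tau$. The points $X_0$ and $X_1$ of (16) are attainable by Lemma 4(1), and so they are tight.

We build *basic* roots at $X_0$ from $\tau$ paths with $Q$ vertices each. Any $a$ of the $2\tau$ ends are chosen to be satellites, and connectors are placed next to them. The remaining positions are called *free*, and hold the rest of $N$ in any order. If $Q\ge4$, then $a<c$. If $Q=3$, then $C=N$ or $a=0$. So these roots exist, and at least one connector is free. They leave $s-a\ge2$ satellites isolated.

*Step 1: $\pi_{uj}$ does not depend on the satellite $j$.* Some root has both a cross edge and an isolated satellite. We use $X_0$ if $a\ge1$. We use $X_1$ if $a=0$, in which case $\lambda<s$. Moving the cross edge to the isolated satellite proves the claim. Write $\pi_u$ for this value.

*Step 2: $\pi$ is constant on $E(N)$.* Suppose that a path of a root begins with $v_1,\dots,v_{i+1}\in N$, where $i\ge2$. Reversing its first $i$ vertices gives

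$$\pi_{v_1v_{i+1}}=\pi_{v_iv_{i+1}}. \tag{18}$$

If $a=0$, or if $C=N$ and $a\le2\tau-2$, any three vertices of $N$ can begin a path of a basic root. Then (18) proves the claim.

If $Q=3$, the only other possibility is $C=N$ and $a=2\tau-1$. A basic root then has exactly one edge of $E(N)$, in a path $\mathsf{CCS}$. Exchanging its two connectors shows that $\pi_u$ is independent of $u$. Comparing basic roots now proves the claim.

Let $Q\ge4$ and $a\ge1$. Some basic root has a path $v_1,\dots,v_{Q-2},u,j$, where $u\in C$, $j\in S$ and the $v_i$ are free. If $m=0$, then (18) again proves the claim. If $m\ge1$, choose $v_1\in C$ and $v_{Q-2}\in M$. We get $\pi_{uv}=\pi_{uz}$ for all distinct $u,v\in C$ and all $z\in M$. Hence $\pi$ is constant on $E(N)\setminus E(M)$.

If $m\ge2$, there are at least three free positions. This excludes the combination $Q=4$, $a=2\tau-1$. So some basic root has a path beginning with three free positions. Filling them with a connector and two vertices of $M$, and applying (18), extends the constant to $E(M)$.

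*Step 3: $\pi_u$ is independent of $u$.* Let $c\ge2$. It suffices to find a root in which two connectors meet different numbers of cross edges. Exchanging them and using Step 2 then proves the claim.

A basic root will do if $a\ge1$. If $a=0$, any root at $X_1$ will do unless $c\le\lambda$. Under the conditions of the theorem, this exception occurs only for $c=\lambda=3$. In that case, use one path $\mathsf{SCS}$ and $\tau$ paths with $Q$ vertices, the latter having one satellite end in total.

*Step 4: edges outside $H$.* The isolated satellites of a basic root take care of $E(S\cup R)$.

For type 1, it remains to treat $E(N:R)$. Choose $z\in R$ and regard it temporarily as a satellite. Since $\lambda=s-a<\min\{Q,2\tau+2-a\}$, the point $X_1+(0,1)=(\tau+1,s+1)$ becomes attainable, by Lemma 4(1). By Lemma 1(2), each of the $s+1$ satellites meets exactly one cross edge. This packing is a root of the original inequality with an edge from $N$ to $z$.

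For types 2 and 3, it remains to treat $E(M:S)$. Choose $z\in M$ and regard it temporarily as a connector. By Lemma 4(1), the point $X_1+(0,1)$ becomes attainable. It has at most $c+2<2(c+1)$ cross edges. After relabelling, we may therefore assume that $z$ meets at most one. If $z$ met none, the original inequality would be violated. So this packing is a root with an edge from $z$ to $S$.

**Type 4.** Fix $u\in C$. Take a path $\mathsf{SCS}$ through $u$. Cover $N\setminus\{u\}$ as in a basic root, using $\theta$ paths with $Q$ vertices and $a=c-2$ satellite ends. This gives a root at $(\theta+1,c)$. It has a free connector and $s-c$ isolated satellites.

Remove the free connector from its segment, joining its neighbours if it has two. Use it to lengthen $\mathsf{SCS}$ to $\mathsf{SCSCS}$ if $Q\ge5$, or to form a second path $\mathsf{SCS}$ if $Q=4$. This shows that $(\theta+2,c+2)$ is also tight.

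Return to the first root. Step 1 applies to it. Since $0\le a<\min\{2\theta,c-1\}$, Step 2 shows that $\pi$ is constant on $E(N\setminus\{u\})$ for each $u\in C$. As $\nu\ge4$, these constants agree. This covers all of $E(N)$, except for the edge of $E(C)$ when $c=2$. That edge is not used by the root.

Exchanging $u$ with the free connector now shows that $\pi$ is constant on the cross edges. If $c=2$, one path $\mathsf{SCCS}$ and $\theta$ paths covering $M$ form another root at $(\theta+1,c)$. So the exceptional edge has the same coefficient as the rest of $E(N)$.

Joining an isolated satellite to $\mathsf{SCS}$ gives a root with an edge of $E(S)$. For $E(M:S)$, apply the argument of Step 4 with $(\theta+1,c)$ in place of $X_1$.

**Type 5.** The roots are the packings whose trace has $k+1$ paths. Put $k'=k-(s-c)\ge\lceil m/Q\rceil$. Form $s-c$ closed paths with $Q-1$ vertices each. This is possible because

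$$2s-Q(s-c)=Qk'+\varepsilon-m>0.$$

The remaining $Qk'+\varepsilon$ vertices of $N\cup S$ consist of $M$ and at least one satellite–connector pair. Arrange them as $\mathsf{SC}\cdots\mathsf{SC}\,\mathsf{M}\cdots\mathsf{M}$. Any division of this sequence into $k'+1$ paths with at most $Q$ vertices gives a root.

Let the sequence begin with $j,v$, and let one of the closed paths begin with $j',u$. Choose a division whose first path is just $j,v$. Replacing the edge $j'u$ by $vu$ gives another root, so $\pi_{uv}=\pi_{uj'}$. Hence $\pi$ is constant on $E(C)\cup E(C:S)$. Extending the path $j,v$ at either end takes care of $E(C\cup S:R)$.

If $m=0$, only $E(S)$ remains. After the exchange above, $j'$ is isolated. Since $s-c\ge2$, it can be joined to another closed path.

If $m\ge1$, then $\varepsilon=1$ and $m$ is odd. We can divide the sequence so as to isolate either its first vertex $j$ or its last vertex $z\in M$. Joining this vertex to a closed path, or to a vertex of $R$, takes care of all remaining edges outside $H$. When $z$ is isolated, replacing $j'u$ by $zu$ gives $\pi_{uz}=\pi_{uj'}$.

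Finally, let $m\ge3$ and keep $z$ isolated. Group the other vertices of the sequence into blocks $\mathsf{SC}$ and $\mathsf{MM}$. Both kinds occur. Form $k'$ paths of $Q/2\ge2$ blocks each, placing blocks $\mathsf{SC}$ first and giving one path blocks of both kinds. That path starts with a cross edge and ends at some $z'\in M$. Replacing its first edge by $z'z$ gives another root. So $\pi$ is constant on all of $H$, and the proof of Theorem 3 is complete. ∎

## 5. Conclusion

For unit demands and an unrestricted fleet, Theorem 1 determines the valid homogeneous multistar and partial multistar inequalities. Theorem 3 determines the facets among them, other than degree and capacity inequalities. In particular, the coefficient $\lambda$ of such a facet is always an integer between $1$ and $Q$. If $C\ne N$ and $\lambda\ge2$, every customer outside the nucleus must be a satellite.

The separation heuristic for partial multistars in [7] considers at most four connectors, whereas types 2–5 allow arbitrarily many. We have not tested the new facets as cutting planes. Their separation, their status when the number of vehicles is fixed, and their counterparts for general demands are left open.
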